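# Heat Kernel Barcodes Determine Almost Every Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Populations of surfaces are often compared through the persistence diagrams of their heat kernel signatures (HKS). A universal kernel ensures that nothing is lost after the diagrams have been computed. We show that, almost surely, nothing is lost in computing them either. A generic closed Riemannian manifold is determined up to isometry by one endpoint of one bar, observed along any sequence of HKS times tending to infinity. The manifold it is compared with need not be generic. It may be *any* real-analytic manifold of the same dimension, or any smooth one from an open dense class. Our genericity conditions are explicit, and they hold almost surely for Gaussian random metrics and Gaussian random surfaces in $\mathbb R^3$. As a consequence, we obtain a kernel two-sample test for equality in distribution of the shapes themselves.

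## 1 Introduction

A common way to describe a surface in topological data analysis is to filter it by its heat kernel signature and record the persistence diagram [11, 17]. Kwitt et al. [9] turned this description into a statistical method. They constructed a universal kernel on diagrams, the u-PSS kernel, and used it to test whether two groups of brain surfaces have the same distribution of diagrams, over a range of HKS times.

The hypothesis being tested concerns diagrams, whereas the hypothesis of scientific interest concerns shapes. When the test finds nothing, as for the corpora callosa in [9], the diagrams may simply have discarded the difference. A parameter count even suggests that they must discard a great deal. A metric on a surface is a function of two variables, while the endpoint of a bar is a function of time alone.

**Contribution.** We prove that this count is misleading. If $M$ is generic and $N$ is any non-isometric real-analytic manifold of the same dimension, then their HKS diagrams differ at *every* sufficiently large time, and so do the maxima of their signatures (Theorem 1). The same holds for an open dense class of smooth $N$. Almost every metric and almost every embedded surface is generic (Theorem 2). Hence a version of the u-PSS kernel that combines HKS times separates distributions of shapes (Corollary 2).

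The reason is that the large-time expansion of a critical value of the HKS is a power series in infinitely many exponentials. If the eigenvalues are rationally independent, these behave as independent variables, and the series is a Legendre transform of the squared eigenfunctions. The main difficulty is that $N$ may have resonances, multiplicities and degenerate maxima, so its own expansion cannot be read in this way. We overcome this by positivity and by a rank count based on Weyl's law.

**Related work.** Sun et al. [18] show that a homeomorphism preserving the HKS at all points and times is an isometry if both spectra are simple; see also [4]. We need neither a correspondence nor more than one value per time. Other inverse theorems for persistence use geometric families of filtrations, such as all height functions [20] or all distance functions on a generic metric graph [14]. Pineda Montoya et al. [15] use heat time as the parameter, but their unknown is a signal on a fixed space.

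Eigenvalues alone do not determine a manifold [13]. They do when the eigenfunctions are also known on an open set [8], by the boundary control method [2]. Our last step adapts the use of waves in that method to a single point. Generic simplicity and the generic Morse property are due to Uhlenbeck [21]. Rational independence was shown to be Baire generic for domains in [16] and for metrics in [6]. We give our own argument, because we also need embedded surfaces, almost sure statements and conditions on eigenfunctions.

**Organization.** Section 2 collects the tools that we use. Section 3 proves the reconstruction theorem. Section 4 treats random shapes and two-sample testing, and Section 5 discusses the limits of the results.

## 2 Background

**Heat kernel signature.** A *shape* is a closed connected smooth Riemannian manifold $M$ of dimension $m\ge2$. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$, with real orthonormal eigenfunctions $\phi_j$. For a second shape $N$ we write $\mu_j,\psi_j$. The HKS is
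$$h^M_t=\sum_{j\ge0}e^{-\lambda_jt}\phi_j^2 .$$
By Weyl's law, $\#\{j:\lambda_j<\Lambda\}\sim c_m\operatorname{vol}(M)\Lambda^{m/2}$.

**Persistence diagrams.** Let $F_t(M)$ consist of the finite points in the degree $m-1$ sublevel diagram of $h^M_t$, over $\mathbb Z/2$. For surfaces this is the degree reported in [9]. We write $d_B$ for the bottleneck distance.

If $a$ is a regular value of a smooth function $f$, Lefschetz duality identifies the kernel of $H_{m-1}(\{f\le a\})\to H_{m-1}(M)$ with $\tilde H^0(\{f>a\})$, naturally in $a$ (cf. [3]). This gives the following rule.

**(D)** The deaths of the finite points $(b,d)$ with $b<a<d$ are the maxima of $f$ on the components of $\{f>a\}$, with one largest omitted.

The omitted value $\max f$ is the birth of the essential class in degree $m$.

**Unique continuation.** A function is *flat* at a point if its Taylor series there is zero.

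**(U1)** An eigenfunction is nowhere flat [1]. Hence its zero set has measure zero. Applying polynomials in $\Delta$ shows that nonzero finite sums of eigenfunctions are nowhere flat as well.

**(U2)** Let $w$ be a smooth solution of $\partial_t^2w=\Delta w$ on $\mathbb R\times N$, with $w(t,\cdot)$ flat at $q$ for all $|t|<R$. Then $w$ vanishes near $(-R,R)\times\{q\}$ by Lebeau's theorem [10] (see also [22]). Therefore $w(0,\cdot)=0$ on the ball $B(q,R)$ by Tataru's theorem [19].

**Series with real exponents.** Let $\mathcal R$ be the ring of formal series $\sum_{\gamma\ge0}c_\gamma\varepsilon^\gamma$ with real coefficients and finitely many terms below any given exponent. The least exponent present is the valuation, $\operatorname{val}$. For series, $O(\varepsilon^\gamma)$ means valuation $\ge\gamma$, and $o(\varepsilon^\gamma)$ means valuation $>\gamma$. The ring is ordered by the sign of the leading coefficient. The valuation of a sum of nonnegative terms is the least valuation of a term.

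A smooth function is evaluated at a point $z=o(1)$ of $\mathcal R^m$ through its Taylor series at $0$. Every $\mathbb Q$-linear map $\ell:\mathbb R\to\mathbb R$ defines a derivation
$$D_\ell\sum c_\gamma\varepsilon^\gamma=\sum\ell(\gamma)c_\gamma\varepsilon^\gamma ,$$
which obeys the chain rule and does not lower valuations.

We also need curve selection, together with Miller's description of definable germs, in the o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$ [12, 5].

**(S)** Let $\Sigma$ be a set of pairs $(\varepsilon,y)$, with $\varepsilon>0$ and $y$ in a compact cube. Suppose it is defined by finitely many polynomial inequalities in real powers of $\varepsilon$ and in functions analytic near the cube. If $(0,0)\in\overline\Sigma$, then $(\varepsilon,z(\varepsilon))\in\Sigma$ for all small $\varepsilon$, where $z$ is a convergent power series without constant term in finitely many positive powers of $\varepsilon$.

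## 3 Reconstruction from one bar

A *peak* of $M$ is a point where $\phi_1$ attains its maximum or minimum. A *2-jet functional* at $y$ is a map $w\mapsto\sum a_{ik}\partial_i\partial_kw(y)+\sum b_i\partial_iw(y)$. We call $M$ **generic** if the following hold.

- **(G1)** The eigenvalues $\lambda_1,\lambda_2,\dots$ are linearly independent over $\mathbb Q$. In particular, they are simple.
- **(G2)** The critical points of $\phi_1$ outside its zero set are nondegenerate, and no $\phi_j$ vanishes at a peak.
- **(G3)** For some $k_0$, no nonzero 2-jet functional annihilates more than $k_0$ of $\phi_1,\phi_2,\dots$.

For a shape $N$, let $v_0=\sum_{\mu_j=\mu_1}\psi_j^2$. We call $N$ **tame** if it is real-analytic, or if near each critical point $q$ of $v_0$ with $v_0(q)>0$ we have $|dv_0(y)|\ge c\,d(y,q)^k$ for some $c,k>0$. Generic shapes are tame. So are all shapes with $\mu_1$ simple and $\psi_1$ Morse, and these form an open dense set of metrics [21].

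**Theorem 1.** *Let $M$ be generic and let $N$ be tame, of the same dimension. If $M$ and $N$ are not isometric, there is a constant $C$ such that for all $t\ge C$,*
$$\big|\max h^M_t-\max h^N_t\big|\ge e^{-Ct}\qquad\text{and}\qquad d_B\big(F_t(M),F_t(N)\big)\ge e^{-Ct}.\tag{1}$$

The number $\max h_t$ is the norm of $e^{t\Delta}$ from $L^1$ to $L^\infty$. It is asymptotic to $(4\pi t)^{-m/2}$ as $t\to0$, which reveals the dimension. We therefore have the following consequence.

**Corollary 1.** *A generic real-analytic shape is determined among all real-analytic shapes by the function $t\mapsto\|e^{t\Delta}\|_{L^1\to L^\infty}$.*

We prove Theorem 1 through three propositions. Put $\varepsilon=e^{-t}$, and rescale the signatures of both shapes as $f=e^{\lambda_1t}(h_t-1/\operatorname{vol}M)$. If the volumes agree and $\mu_1=\lambda_1$, then
$$f_M=u_0+\sum_{\alpha\in A}\varepsilon^\alpha u_\alpha,\qquad f_N=v_0+\sum_{\beta\in B}\varepsilon^\beta v_\beta .\tag{2}$$
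Here $A$ and $B$ are the sets of positive numbers $\lambda_j-\lambda_1$ and $\mu_j-\lambda_1$. The functions $u_\gamma$ and $v_\gamma$ are the sums of the $\phi_j^2$ and $\psi_j^2$ with eigenvalue $\lambda_1+\gamma$, and empty sums are zero. The terms with exponent at least $\Lambda$ add up to $O(\varepsilon^\Lambda)$ in every $C^k$ norm.

We also read (2) formally. In coordinates centred at a peak $p$, the Hessian of $u_0$ is negative definite. Newton's iteration then gives a unique $x=o(1)$ in $\mathcal R^m$ with $df_M(x)=0$.

**Proposition 1.** *Suppose that one of the bounds in (1) fails at some $t\ge C$ for every $C$. Then the volumes agree and $\mu_1=\lambda_1$. Moreover, there are a peak $p$ and a point $q\in N$ with the following property. For every $\Lambda>0$ there are $z=o(1)$ in $\mathcal R^m$ and a positive semidefinite matrix $\Pi$ over $\mathcal R$ such that, in coordinates centred at $q$,*
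$$f_N(z)\equiv f_M(x),\qquad df_N(z)\equiv0,\qquad f_N''(z)\equiv-\Pi\pmod{\varepsilon^\Lambda}.\tag{3}$$

*Proof.* Along some sequence $t\to\infty$, one of the left sides in (1) is smaller than every power of $\varepsilon$. We work along this sequence and pass to subsequences freely.

We first show that the volumes and first eigenvalues agree. At the same time we find local maxima $y_M$ of $f_M$ and $y_N$ of $f_N$, whose values differ by less than every power of $\varepsilon$, with $y_M$ tending to a peak $p$. For the first bound, take global maxima and use $\max h_t^N=1/\operatorname{vol}N+e^{-\mu_1t}(\max v_0+o(1))$.

For the second bound, put $c=\min(\max\phi_1,-\min\phi_1)^2$ and choose a regular value $a\in(c/4,c/3)$ of $f_M$. For large $t$, the set $\{f_M>a\}$ avoids the zeros of $\phi_1$. By (D), the smaller of the maxima of $f_M$ on $\{\phi_1\ge0\}$ and $\{\phi_1\le0\}$ is the death of a bar born before $c/3$. This value tends to $c$, and a point $y_M$ attaining it tends to a peak.

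That bar is matched with a bar of $N$. By (D), the death of the latter is the maximum of $f_N$ on a component $\Omega$ of $\{f_N>a'\}$, where $a'\in(c/2,2c/3)$ is a regular value. Let $y_N$ attain it. Since $f_N(y_N)\to c$, the volumes agree and $\mu_1\le\lambda_1$.

Suppose that $\mu_1<\lambda_1$. As $f_N$ is bounded on $\Omega$, we get $\sup_\Omega|\psi_1|\to0$, so $\operatorname{vol}\Omega\to0$ by (U1). The inequalities $\Delta\psi_j^2\ge-2\mu_j\psi_j^2$ give $\Delta f_N\ge-C_1$ on $\Omega$, with $C_1$ independent of $t$. Thus $w=(f_N-a')1_\Omega$ satisfies $\Delta w\ge-C_1$ weakly on $N$, and so $w\le e^{s\Delta}w+C_1s$ for all $s>0$. For fixed $s$ the first term tends to zero uniformly. Hence $\max w\to0$, contradicting $f_N(y_N)\to c$. So $\mu_1=\lambda_1$.

Now fix $\Lambda$. By Taylor's theorem, the truncation of $x$ below exponent $\Lambda$ is a real point at which $df_M=O(\varepsilon^\Lambda)$. By nondegeneracy it lies within $O(\varepsilon^\Lambda)$ of $y_M$. Thus $f_M(y_M)=H+O(\varepsilon^\Lambda)$, where $H$ is the truncation of the series $f_M(x)$.

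Let $q=\lim y_N$, and let $\bar f$ be the truncation of $f_N$. For some $C_2$, the pairs $(\varepsilon,y_N)$ satisfy
$$|\bar f(y)-H|\le C_2\varepsilon^\Lambda,\qquad|d\bar f(y)|\le C_2\varepsilon^\Lambda,\qquad C_2\varepsilon^\Lambda I-\bar f''(y)\succeq0 .$$
The last condition says that all principal minors are nonnegative. If $N$ is analytic, (S) yields $z$, and we take $\Pi=C_2\varepsilon^\Lambda I-\bar f''(z)$.

Otherwise, $v_0(q)=u_0(p)>0$ and $dv_0(y_N)=O(\varepsilon^{\min B})$. Tameness then gives $|y_N|\le\varepsilon^\delta$ for some $\delta>0$. Add this inequality to the list, replace the $v_\beta$ by their Taylor polynomials of degree greater than $\Lambda/\delta+2$, enlarge $C_2$, and apply (S). $\square$

The next proposition is the core of the argument.

**Proposition 2.** *Under the conclusions of Proposition 1, $\mu_j=\lambda_j$ for all $j$. Moreover, there is a smooth germ $\Theta:(N,q)\to(M,p)$, with isometric differential at $q$, such that for suitable signs of the $\psi_j$ every $\psi_j-\phi_j\circ\Theta$ is flat at $q$.*

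*Proof.* We take $\Lambda$ large, and $\equiv$ denotes congruence modulo $\varepsilon^\Lambda$. A set depending on $\Lambda$ is *sparse* if its size divided by $\Lambda^{m/2}$ tends to zero.

*Step 1: two identities.* Put $U_\alpha=\varepsilon^\alpha u_\alpha(x)$, $V_\beta=\varepsilon^\beta v_\beta(z)$ and $\Pi_M=-f_M''(x)$. Then $V_\beta\ge0$, and $\operatorname{val}U_\alpha=\alpha$ by (G2). Applying $D_\ell$ to the first two relations in (3) gives
$$\sum_\alpha\ell(\alpha)U_\alpha\equiv\sum_\beta\ell(\beta)V_\beta\tag{4}$$
and $\sum_\beta\ell(\beta)\varepsilon^\beta dv_\beta(z)\equiv\Pi D_\ell z$. The analogue of the latter for $M$ holds exactly. Applying $D_{\ell'}$ to (4), we obtain
$$\sum_\alpha\ell(\alpha)\ell'(\alpha)U_\alpha+\Pi_M(D_\ell x,D_{\ell'}x)\equiv\sum_\beta\ell(\beta)\ell'(\beta)V_\beta+\Pi(D_\ell z,D_{\ell'}z).\tag{5}$$
By (G1), each $\alpha\in A$ has a $\mathbb Q$-linear $\ell_\alpha$ that equals $1$ at $\alpha$ and $0$ on the rest of $A$. Writing $D_\alpha=D_{\ell_\alpha}$, we have
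$$D_\alpha x=\varepsilon^\alpha\,\Pi_M^{-1}du_\alpha(x).\tag{6}$$

*Step 2: most terms agree.* Let $\alpha<\Lambda$ and take $\ell=\ell'=\ell_\alpha$ in (5). The left side has valuation $\alpha$, and all terms on the right are nonnegative. Hence
$$\ell_\alpha(\beta)\ne0\ \Longrightarrow\ \operatorname{val}V_\beta\ge\alpha .\tag{7}$$
By (4) there is then some $\beta(\alpha)\in B$ with $\operatorname{val}V_{\beta(\alpha)}=\alpha$. The map $\alpha\mapsto\beta(\alpha)$ is injective, and $\beta(\alpha)\le\alpha$. The two Weyl laws have the same leading term. It follows that the set $X$ of the remaining $\beta<\Lambda$ is sparse, and so is the set of $\beta<\Lambda$ belonging to multiple eigenvalues.

Put $c_\alpha=\alpha-\beta(\alpha)=\operatorname{val}v_{\beta(\alpha)}(z)$, and let $\mathsf C$ be the real matrix with entries $\ell_{\alpha'}(c_\alpha)$ for $\alpha,\alpha'<\Lambda$. Logarithmic differentiation gives
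$$\frac{dv_{\beta(\alpha)}(z)}{v_{\beta(\alpha)}(z)}\cdot D_{\alpha'}z=\ell_{\alpha'}(c_\alpha)+o(1).$$
All minors of size $m+1$ on the left vanish, so $\operatorname{rank}\mathsf C\le m$. By (7), $\mathsf C$ is triangular. It therefore has at most $m$ nonzero diagonal entries.

Now read (5), for all pairs $\ell_\alpha,\ell_{\alpha'}$, as a congruence of matrices. The terms $\beta(\alpha)$ contribute $(I-\mathsf C)^{\top}\operatorname{diag}(V_{\beta(\alpha)})(I-\mathsf C)$. Each $\beta\in X$ contributes rank at most one, and each Hessian term rank at most $m$. Consequently,
$$\operatorname{diag}\big(U_\alpha-V_{\beta(\alpha)}\big)\equiv\text{a matrix of rank at most }\#X+4m .$$
In the matrix on the right, consider the principal minor indexed by the $\alpha$ with $U_\alpha\not\equiv V_{\beta(\alpha)}$. Its diagonal product has smaller valuation than every other term of the determinant, so the minor is nonzero. Hence these $\alpha$ form a sparse set.

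Call $\alpha<\Lambda/2$ *good* if $U_\alpha\equiv V_{\beta(\alpha)}$, $\ell_\alpha(\beta(\alpha))=1$, and $\beta(\alpha)$ belongs to a simple eigenvalue. We have shown that all $\alpha<\Lambda/2$ outside a sparse set are good.

For good $\alpha$, take $\ell=\ell'=\ell_\alpha$ in (5) again and cancel $U_\alpha$. Positivity and (6) give
$$\Pi(D_\alpha z,D_\alpha z)=O(\varepsilon^{2\alpha}),\qquad\ell_\alpha(\beta)V_\beta=O(\varepsilon^{2\alpha})\quad\text{for }\beta\ne\beta(\alpha).\tag{8}$$
Next take $\ell=\ell_\alpha$ and $\ell'=\mathrm{id}$. Since $D_{\rm id}x$ and $D_{\rm id}z$ are $o(1)$, both Hessian terms are $o(\varepsilon^\alpha)$, by (6), (8) and Cauchy–Schwarz. Thus $\alpha U_\alpha=\beta(\alpha)U_\alpha+o(\varepsilon^\alpha)$. We conclude that for good $\alpha$,
$$\beta(\alpha)=\alpha,\qquad v_\alpha(z)=u_\alpha(x)+O(\varepsilon^{\Lambda/2}).\tag{9}$$

*Step 3: a common chart.* A *frame* is a set $J$ of $m$ elements of $A$ for which $u_J=(u_\alpha)_{\alpha\in J}$ is a chart at $p$. By (G2) and (G3), every set of more than $k_0$ elements of $A$ contains a frame. So for fixed $0<\delta\le1/4$ and large $\Lambda$, the interval $[\delta\Lambda,2\delta\Lambda)$ contains a frame of good elements.

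Choose a good frame $J$ and put $\Theta=u_J^{-1}\circ v_J$. By (9), $\Theta(q)=p$ and $\Theta(z)=x+O(\varepsilon^{\Lambda/2})$. By (6), every $\alpha<\Lambda/2$ satisfies
$$d\Theta(z)\,\varepsilon^{-\alpha}D_\alpha z=\Pi_M^{-1}du_\alpha(x)+o(1).$$
As $\alpha$ runs over any frame $J'$ below $\Lambda/2$, the right sides form a matrix that is invertible over $\mathcal R$. Hence the square matrix with columns $\varepsilon^{-\alpha}D_\alpha z$ has an inverse with entries in $\mathcal R$. For every covector $\eta$ this gives
$$\operatorname{val}\eta\ge\min_{\alpha\in J'}\big(\operatorname{val}(\eta\cdot D_\alpha z)-\alpha\big).\tag{10}$$
Fix a frame $J_0$ independent of $\Lambda$, and let $C_0=\max J_0$. Using (10) repeatedly with $J'=J_0$, we get for every smooth real function $w$ and multi-index $\kappa$
$$\operatorname{val}\partial^\kappa w(z)\ge\operatorname{val}w(z)-C_0|\kappa| .\tag{11}$$

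Put $w_\beta=v_\beta-u_\beta\circ\Theta$ for $\beta\in\{0\}\cup A\cup B$. For good $\alpha$ we have $w_\alpha(z)=O(\varepsilon^{\Lambda/2})$, so by (11) the 2-jet of $w_\alpha$ at $q$ vanishes. Let $\phi,\psi$ be the eigenfunctions belonging to $\alpha$. Since $\phi(p)\ne0$, the functions $\pm\psi$ and $\phi\circ\Theta$ have the same 2-jet. Thus the functional
$$\phi\mapsto\Delta_N(\phi\circ\Theta)(q)-\Delta_M\phi(p)$$
annihilates more than $k_0$ eigenfunctions, and it is zero by (G3). Its second-order part shows that $d\Theta(q)$ is an isometry. In particular $\operatorname{val}z\ge\min A$, a bound independent of $\Lambda$.

*Step 4: all terms agree.* Let $\Gamma=f_N-f_M\circ\Theta=\sum\varepsilon^\beta w_\beta$ and $L_k=5^{-k}\Lambda/2$. We claim that for each $k$ and all large $\Lambda$,
$$\partial^\kappa\Gamma(z)=O(\varepsilon^{L_k})\qquad\text{whenever }|\kappa|=k.\tag{12}$$
For $k=0$ this follows from (3). Assume it for $k$, and let $\alpha$ run over a good frame in $[L_k/4,L_k/2)$. We have
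$$D_\alpha\big(\partial^\kappa\Gamma(z)\big)=\sum_\beta\ell_\alpha(\beta)\varepsilon^\beta\partial^\kappa w_\beta(z)+d\partial^\kappa\Gamma(z)\cdot D_\alpha z .$$
The left side is $O(\varepsilon^{2\alpha})$, and so is each $\ell_\alpha(\beta)\varepsilon^\beta w_\beta(z)$. For $\beta=\alpha$ this follows from Step 3. Any other $\beta$ with $\ell_\alpha(\beta)\ne0$ lies outside $\{0\}\cup A$, so $w_\beta=v_\beta$ and (8) applies. By (11), the sum is $O(\varepsilon^{2\alpha-C_0k})$. Now (10) gives $\operatorname{val}d\partial^\kappa\Gamma(z)\ge L_k/4-C_0k\ge L_{k+1}$, which proves (12).

It follows by induction on $\beta$ that the order of vanishing of each $w_\beta$ at $q$ tends to infinity with $\Lambda$. Indeed, suppose this holds for the finitely many smaller exponents. Since $\operatorname{val}z\ge\min A$, their contribution to a given $\partial^\kappa\Gamma(z)$ is $o(\varepsilon^\beta)$ for large $\Lambda$. The coefficient of $\varepsilon^\beta$ in (12) then reads $\partial^\kappa w_\beta(q)=0$.

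In particular, $\Theta$ agrees to increasing order with $u_{J_0}^{-1}\circ v_{J_0}$, which does not depend on $\Lambda$. From now on $\Theta$ denotes this fixed map. Every $v_\beta-u_\beta\circ\Theta$ is flat at $q$, and (U1) gives $A=B$.

*Step 5: multiplicities.* Use $\Theta$ to identify Taylor series at $p$ and $q$. By Weyl's law, infinitely many eigenvalues of $N$ are simple. For these, $\psi=\pm\phi$ as formal series, so $(\Delta_N-\Delta_M)\phi=0$.

Suppose that $\Delta_N-\Delta_M$ is nonzero as a formal operator, and choose a monomial of least degree occurring in its coefficients. The coefficient of that monomial in $(\Delta_N-\Delta_M)\phi$ is a nonzero 2-jet functional of $\phi$, contrary to (G3). So the formal Laplacians agree.

For an arbitrary positive eigenvalue $\lambda$, write an orthonormal basis of its eigenspace in $N$ formally as $r_i\phi$, with $\sum r_i^2=1$. Then
$$0=\sum_ir_i(\Delta+\lambda)(r_i\phi)=-\phi\sum_i|\nabla r_i|^2 .$$
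So the series $r_i$ are constants. By (U1) there is only one of them, and it is $\pm1$. Finally, the constant eigenfunctions agree because the volumes do. $\square$

**Proposition 3.** *The conclusion of Proposition 2 implies that $M$ and $N$ are isometric.*

*Proof.* The unitary map $\mathcal U:\phi_j\mapsto\psi_j$ intertwines the Laplacians and maps $C^\infty(M)$ onto $C^\infty(N)$. Expansions of smooth functions converge in $C^\infty$, so $\mathcal Uw-w\circ\Theta$ is flat at $q$ for every smooth $w$. Also $\mathcal U1=1$.

Let $\delta$ be smaller than both injectivity radii, and let $R\le\delta$. If a smooth $w$ vanishes on $B(p,R)$, then $\cos(t\sqrt{-\Delta})w$ vanishes near $p$ for $|t|<R$, by finite speed of propagation. Thus $\cos(t\sqrt{-\Delta})\,\mathcal Uw$ is flat at $q$ for these $t$, and $\mathcal Uw=0$ on $B(q,R)$ by (U2). The same argument applies to $\mathcal U^{-1}$. Taking closures in $L^2$, we see that $\mathcal U$ intertwines multiplication by the indicators of the two balls.

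Identify the balls of radius $\delta$ by normal coordinates in which $d\Theta(q)=I$. Then $\mathcal U$ induces an operator on functions on this ball that commutes with multiplication by $r^2$, where $r$ is the radius. It therefore intertwines the two commutators
$$[\Delta,r^2]=\vartheta^{-1/2}(4r\partial_r+2m)\,\vartheta^{1/2},$$
where $\vartheta$ is the volume density. So $\widetilde{\mathcal U}=\vartheta_N^{1/2}\,\mathcal U\,\vartheta_M^{-1/2}$ commutes with $r\partial_r$.

If $P$ is a homogeneous polynomial, then $\widetilde{\mathcal U}P$ is smooth and homogeneous of the same degree, and its Taylor series begins with $P$. Hence it equals $P$. By density, $\widetilde{\mathcal U}$ is the identity. Since $\mathcal U1=1$, we get $\vartheta_M=\vartheta_N$, and so $\psi_j=\phi_j$ on the ball for all $j$. The identification intertwines the Laplacians, so it is an isometry.

The hypothesis now holds at every pair of corresponding points of the two balls, and $\delta$ is uniform. By connectedness, each $y\in M$ has a partner $y'\in N$ with $\psi_j(y')=\phi_j(y)$ for all $j$, and conversely. Eigenfunctions separate points, so $y\mapsto y'$ is a bijection. It is a local isometry, hence an isometry. $\square$

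Propositions 1–3 prove Theorem 1.

**Remark.** Some hypothesis on $M$ is necessary. Milnor's isospectral flat tori [13] are analytic and non-isometric, and they have the same constant HKS at every time.

## 4 Random shapes

We first show that random shapes are generic. We then return to the two-sample problem.

### 4.1 Almost every shape is generic

Let $\mathcal P$ be either the space of smooth metrics on a closed connected manifold of dimension $m\ge2$, or the space of smooth embeddings of a closed connected surface in $\mathbb R^3$. It is an open subset of a separable Fréchet space. Call a set *negligible* if it is meagre and is null for every Gaussian measure with full support on that space.

**Theorem 2.** *The non-generic shapes form a negligible subset of $\mathcal P$.*

Such a Gaussian measure can be concentrated on analytic objects; heat-smoothed white noise on an analytic reference shape is an example. In this sense Corollary 1 covers almost every analytic shape.

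**Negligible sets.** We use two criteria, locally in $\mathcal P$ and on countable covers.

- **(N1)** Let $\Xi$ be continuous on a convex open set and analytic along lines. If its zero set has empty interior, that set is negligible.
- **(N2)** Let $Z$ be a finite-dimensional manifold, and let $\Xi(g,\zeta)\in\mathbb R^n$ be smooth on an open subset of $\mathcal P\times Z$, with surjective differential at each zero. Then $0$ is a regular value of $\Xi(g,\cdot)$ outside a negligible set of $g$. If $n>\dim Z$, this means that there are no zeros.

To see this, recall that the Cameron–Martin space is dense. A Borel set is null if it meets every translate of some finite-dimensional Cameron–Martin subspace in a Lebesgue null set. In (N1), the zero set is covered by countably many sets $\{g:\Xi(g)=0\ne\Xi(g+v)\}$ with $v$ a Cameron–Martin vector, and each meets the lines parallel to $v$ in countable sets. In (N2), finitely many Cameron–Martin directions locally suffice for surjectivity, and Sard's theorem applies on each translate of their span. In both cases the exceptional set lies in countably many closed nowhere dense sets.

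Normal variations of an embedding change the second fundamental form $\mathrm{II}$ at a point arbitrarily. By (N2), we may discard a closed negligible set and assume that $\mathrm{II}$ vanishes nowhere.

**Oscillating variations.** Dots denote derivatives in $\mathcal P$, extended linearly to complex directions. Fix a point $y$, a covector $\omega\ne0$, and a real function $\theta$ with $\theta(y)=0$ and $d\theta(y)=\omega$. Let $\chi$ be a cutoff of small support equal to $1$ near $y$. With $s=i\tau$ and $\tau\to\infty$, we use variations satisfying
$$\dot g=\chi e^{s\theta}g+O(\tau^{-\infty}).\tag{13}$$

For embeddings these exist whenever $\mathrm{II}$ is nonzero on $\ker\omega$, which holds for a dense open set of $\omega$. The construction is an infinitesimal form of Nash's corrugations. Take tangential part $e^{s\theta}\sum_{k\ge0} s^{-k-1}X_k$ and normal part $e^{s\theta}\sum_{k\ge0} s^{-k}n_k$. Then
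$$\dot g=e^{s\theta}\sum_{k\ge0}s^{-k}\big(2\,d\theta\odot X_k^\flat-2n_k\mathrm{II}+\mathcal L_{X_{k-1}}g\big),\qquad X_{-1}=0.$$
The map $(X,n)\mapsto d\theta\odot X^\flat-n\,\mathrm{II}$ is pointwise invertible on the support of $\chi$. So we can solve (13) order by order and sum the series asymptotically.

Let $\phi$ have a simple eigenvalue $\lambda$. Along (13) we have $\dot\lambda=O(\tau^{-\infty})$, and with $\varphi=\chi e^{s\theta}$,
$$(\Delta+\lambda)\dot\phi=\varphi\Delta\phi-\tfrac{m-2}2\nabla\varphi\cdot\nabla\phi+O(\tau^{-\infty}).$$
It follows that
$$\dot\phi\sim e^{s\theta}\sum_{n\ge1}s^{-n}S_n\phi,\tag{14}$$
where the differential operators $S_n$ are independent of $\phi$. They are given by $S_0=S_{-1}=0$ and
$$|\nabla\theta|^2S_n+(2\nabla\theta\cdot\nabla+\Delta\theta)S_{n-1}+[\Delta,S_{n-2}]=B_n,$$
with $B_1=-\frac{m-2}2\chi\nabla\theta\cdot\nabla$, $B_2=\chi\Delta-\frac{m-2}2\nabla\chi\cdot\nabla$ and $B_n=0$ for $n\ge3$. Indeed, long partial sums solve the equation up to arbitrarily high powers of $1/\tau$. Their components along $\phi$, like that of $\dot\phi$, are $O(\tau^{-\infty})$ by nonstationary phase. Elliptic estimates then give (14), with all derivatives.

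The operator $S_n$ has order at most $n$ and kills constants. Write $\xi$ for the symbol of $\nabla$ and put $\varrho=|\omega|^2$. By the recursion, the order $n$ symbol of $S_n$ at $y$ is the part of degree $n$ in $\xi$ of
$$\frac{|\xi|^2+\frac{m-2}4\varrho}{\varrho+2\omega\cdot\xi}-\frac{m-2}4 .\tag{15}$$
For $m=2$ we have $S_n=S_n'\Delta$, where $S'_n$ has order at most $n-2$ and the symbols of the $S'_n$ sum to $(\varrho+2\omega\cdot\xi)^{-1}$.

**Lemma 1.** *Let $W=\sum c_j\phi_j\ne0$ be a finite sum over simple positive eigenvalues, and put $\dot W=\sum c_j\dot\phi_j$. Let $\mathcal E$ be evaluation at $y$ (order $d=0$) or a nonzero 2-jet functional at $y$ of order $d$. If $W$ vanishes at $y$ to order at least $2d+2$, then $\mathcal E\dot W$ is not $O(\tau^{-\infty})$ along some variation (13).*

*Proof.* Put $W^\sharp=W$ and $\iota=0$ if $m\ge3$, and put $W^\sharp=\Delta W$ and $\iota=1$ if $m=2$. By (U1), $W^\sharp$ has a leading Taylor term $P\ne0$ in normal coordinates, of degree $r$ say. Let $\varrho^k$ be the largest power of $\varrho$ dividing $P(\omega)$, and let $E$ be the principal symbol of $\mathcal E$. Define
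$$\mathcal KP=P(\partial_\xi)\frac{E(\omega+\xi)}{\varrho+2\omega\cdot\xi}\bigg|_{\xi=0}=\sum_{i=0}^d\frac{(-2)^{r-i}(r-i)!}{\varrho^{\,r-i+1}}\sum_{|\kappa|=i}\frac{\partial^\kappa E(\omega)\,\partial^\kappa P(\omega)}{\kappa!}.$$
By (14) and (15),
$$\mathcal E\dot W=s^{d-r-2\iota}\big(\mathcal C(\omega)+O(1/\tau)\big),$$
where $\mathcal C=\mathcal KP$ if $m=2$, and $\mathcal C=\mathcal K(\Delta P)+\frac{m-2}4\varrho\,\mathcal KP$ if $m\ge3$.

We compute modulo $\varrho^{k+1}$ and write $k^{\underline i}$ for the falling factorial. For $|\kappa|=i$ we have $\varrho^i\partial^\kappa P\equiv2^ik^{\underline i}\omega^\kappa P$. Euler's identity then gives $\varrho^{r+1}\mathcal KP\equiv(-2)^ra\,EP$, with
$$a=\sum_i(-1)^i\binom di(r-i)!\,k^{\underline i}=(r-d)!\,(r-k)^{\underline d}.$$
This number is positive whenever $r\ge2d$, because $k\le r/2$. We also have $\varrho\,\Delta P\equiv2k(2r-2k+m-2)P$. Hence for $m\ge3$ the two terms of $\mathcal C$ cannot contribute with opposite signs. In every dimension, $\varrho^{r+\iota}\mathcal C$ is thus a polynomial congruent to a nonzero multiple of $EP$. Since $\varrho$ is irreducible over $\mathbb R$, this proves the lemma unless $\varrho$ divides $E$.

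In the remaining case we may assume $\mathcal E=\Delta+\partial_b$ at $y$. Put $W_1=\Delta W$. Differentiating the eigenvalue equations gives
$$\mathcal E\dot W=\dot W_1(y)+\partial_b\dot W(y)+O(\tau^{-\infty}).$$
The cases already treated apply to both terms. Their leading parts can cancel only if $b\ne0$ and $W_1^\sharp$ vanishes to order exactly $r-1$. Then $\Delta P=0$, so $k=0$. After multiplication by $\varrho^{r+\iota}$, the first leading coefficient is divisible by $\varrho$ and the second is not. So they do not cancel. $\square$

*Proof of Theorem 2.* For a normalized eigenfunction,
$$\dot\lambda=-\int\langle T(\phi),\dot g\rangle,\qquad T(\phi)=d\phi\otimes d\phi-\tfrac12\big(|d\phi|^2-\lambda\phi^2\big)g .$$
Suppose that a nontrivial relation $\sum n_j\lambda_j=0$ among positive eigenvalues holds on an open set where their multiplicities are constant. Choose the $\phi_j$ smoothly, by projecting fixed functions and orthonormalizing.

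Then $T=\sum n_jT(\phi_j)$ vanishes. For metrics this is immediate. For embeddings, normal variations first give $\langle T,\mathrm{II}\rangle=0$ throughout the open set. Differentiate this identity along the normal variation $\chi e^{s\theta}$. At $y$, the derivative of $\mathrm{II}$ is $s^2\omega\otimes\omega+O(\tau)$. On the other hand $\|\dot g\|_{C^1}=O(\tau)$, so $\dot T=O(\tau)$ by elliptic estimates. Hence $T(\omega,\omega)=0$ for all $\omega$. In both cases, taking the trace of $T=0$ shows that for some function $\nu$,
$$\sum n_j\,d\phi_j\otimes d\phi_j=\nu g,\qquad\sum n_j\lambda_j\phi_j^2=(m-2)\nu .\tag{16}$$

*Simplicity.* The discriminant of an isolated cluster of eigenvalues is analytic along lines. If it vanished on an open set, a relation $\lambda_i-\lambda_j=0$ would hold, with constant multiplicities, on a smaller one. The form $d\phi_i\otimes d\phi_i-d\phi_j\otimes d\phi_j$ is never definite, so $\nu=0$. Then $\phi_i^2=\phi_j^2$, contrary to (U1). By (N1), multiple eigenvalues occur only on a negligible set.

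*Condition (G1).* Suppose that a relation among simple eigenvalues holds on an open set. For $m\ge3$, differentiate (16) along (13), evaluating the first identity on a unit vector in $\ker\omega$. By (14), both left sides have derivative $O(1/\tau)$ at $y$. The right sides have derivatives $\dot\nu+\nu$ and $(m-2)\dot\nu$, up to $O(\tau^{-\infty})$. Hence $\nu=0$.

So in every dimension, $\sum n_j\lambda_j\phi_j^2=0$ throughout the open set. Choose $y$ with $W=\sum n_j\lambda_j\phi_j(y)\phi_j\ne0$. Then $W(y)=0$, $dW(y)=0$ and $\dot W(y)=O(\tau^{-\infty})$, which contradicts Lemma 1. Now apply (N1) to each of the countably many relations.

*Condition (G2).* Let $y$ be a critical point of $\phi_1$ with $\phi_1(y)\ne0$ and Hessian $\mathsf H$. Let $|\omega|=1$, and let $Y$ be the value at $y$ of the vector field $S_1$. By (14) and (15),
$$d\dot\phi_1(y)=s^{-1}\big(b(\omega)\,\omega+\mathsf HY\big)+O(\tau^{-2}),\qquad b(\omega)=\operatorname{tr}\mathsf H+(m-2)\mathsf H(\omega,\omega).$$
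The mean of $b$ over the sphere is a positive multiple of $\operatorname{tr}\mathsf H=-\lambda_1\phi_1(y)\ne0$. Thus the range of the differential of $(g,y)\mapsto d\phi_1(y)$, which contains the range of $\mathsf H$, contains a spanning set of covectors $\omega$. Nondegeneracy follows from (N2).

A nondegenerate local extremum $p$ moves with velocity $\dot p=-\mathsf H^{-1}d\dot\phi_1(p)$. The derivative of $\phi_j(p)$ is therefore
$$-s^{-1}b(\omega)\,d\phi_j(\mathsf H^{-1}\omega)+O(\tau^{-2}).$$
Suppose that $\phi_j(p)=0$. If $d\phi_j(p)\ne0$, this derivative is nonzero for suitable $\omega$ and $\tau$. If $d\phi_j(p)=0$, it equals $\dot\phi_j(p)$, and Lemma 1 applies. By (N2), the event $\phi_j(p)=0$ is negligible.

*Condition (G3).* Let $Z$ be the sphere bundle of 2-jet functionals. Let $n_5$ be the dimension of the space of 5-jets at a point, and put $k_0=\dim Z+n_5$. For a set $J$ of $k_0+1$ positive indices, consider $\Xi(g,\mathcal E)=(\mathcal E\phi_j)_{j\in J}$.

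If a nonzero vector $(c_j)$ annihilates the range of $\partial_g\Xi$, then $\sum c_j\phi_j$ has a nonzero 5-jet at the base point, by Lemma 1. So this range has codimension at most $n_5$. Locally, some $\dim Z+1$ components of $\Xi$ then form a submersion. By (N2), $\Xi(g,\cdot)$ has no zeros outside a negligible set of $g$. There are countably many sets $J$, which completes the proof. $\square$

### 4.2 Two-sample testing

Let $\Phi_\sigma$ be the persistence scale-space feature map, which injects finite diagrams into a separable Hilbert space [17]. The u-PSS kernel of [9] is $k^U_\sigma(F,G)=\exp\langle\Phi_\sigma(F),\Phi_\sigma(G)\rangle$. Normalizing it gives the bounded kernel
$$\bar k_\sigma(F,G)=\exp\big(-\tfrac12\|\Phi_\sigma(F)-\Phi_\sigma(G)\|^2\big).$$
Fix any $\sigma>0$ and any times $t_i\to\infty$. Let $G_i(M)$ be the finite diagram formed by the points of $F_{t_i}(M)$ with persistence greater than $e^{-t_i^2}$. Define
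$$K(M,N)=\sum_{n\ge1}2^{-n}\prod_{i\le n}\bar k_\sigma\big(G_i(M),G_i(N)\big).$$
A *population* is a Borel probability measure on a countable disjoint union of spaces $\mathcal P$, all with the same $m$.

**Corollary 2.** *Let $P$ be almost surely generic and $Q$ almost surely tame. Their maximum mean discrepancy (MMD) with respect to $K$ is zero if and only if they agree on all isometry-invariant Borel sets. Hence the kernel test of [7] is consistent against every such pair of populations that differ up to isometry.*

*Proof.* The map $\mathbf G=(\Phi_\sigma\circ G_i)_{i\ge1}$ is isometry-invariant, and it is Borel by stability of diagrams. This gives one direction.

Conversely, suppose that the MMD is zero. Then it is zero for each summand of $K$. The $n$-th product is a Gaussian kernel on a separable Hilbert space, and so is characteristic [23]. Hence $\mathbf G$ has the same law under $P$ and $Q$.

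Let $\mathcal A$ be an invariant Borel set, and let $\mathcal A_0\subset\mathcal A$ be a Borel set of generic shapes with the same $P$-measure. The image $\mathcal B=\mathbf G(\mathcal A_0)$ is a Souslin set, hence universally measurable. If $N$ is tame and $\mathbf G(N)=\mathbf G(M)$ with $M\in\mathcal A_0$, then $d_B(F_{t_i}(M),F_{t_i}(N))\le e^{-t_i^2}$ for all $i$. Theorem 1 gives $N\in\mathcal A$. Therefore
$$P(\mathcal A)\le P(\mathbf G\in\mathcal B)=Q(\mathbf G\in\mathcal B)\le Q(\mathcal A).$$
The same inequality for the complement of $\mathcal A$ gives equality. $\square$

## 5 Discussion

The HKS barcodes of almost every shape contain its entire intrinsic geometry, and one endpoint of one bar already does. Combined with a characteristic kernel on diagrams, this makes a topological two-sample test a test about shapes. It also bears on the choice of HKS time raised in [9]. Large times make fine detail exponentially faint, but they never erase it.

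The results have three limits. The constant in (1) depends on the pair of shapes and is not effective, so we obtain no guarantee at a fixed mesh resolution or noise level. The proof needs arbitrarily large times and does not cover a fixed window such as the one used in [9]. Finally, tameness enters only through Proposition 1, and we do not know whether a smooth shape with an infinitely degenerate maximum can imitate a generic one.

## References

[1] N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.*, 36:235–249, 1957.

[2] M. Belishev and Y. Kurylev. To the reconstruction of a Riemannian manifold via its spectral data (BC-method). *Comm. PDE*, 17:767–804, 1992.

[3] D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Extending persistence using Poincaré and Lefschetz duality. *Found. Comput. Math.*, 9:79–103, 2009.

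[4] G. Cornelissen and J.W. de Jong. The spectral length of a map between Riemannian manifolds. arXiv:1007.0907, 2010.

[5] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.

[6] O. Fürst, E.-M. Hekkelman, and M. Leimbach. Generic properties of the Laplace spectrum and eigenfunctions. arXiv:2610.40859, 2026.

[7] A. Gretton, K.M. Borgwardt, M.J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13:723–773, 2012.

[8] T. Helin, M. Lassas, L. Oksanen, and T. Saksala. Correlation based passive imaging with a white noise source. arXiv:1609.08022, 2016.

[9] R. Kwitt, S. Huber, M. Niethammer, W. Lin, and U. Bauer. Statistical topological data analysis – a kernel perspective. In *NIPS*, 2015.

[10] G. Lebeau. Un problème d'unicité forte pour l'équation des ondes. *Comm. PDE*, 24:777–783, 1999.

[11] C. Li, M. Ovsjanikov, and F. Chazal. Persistence-based structural recognition. In *CVPR*, 2014.

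[12] C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic*, 68:79–94, 1994.

[13] J. Milnor. Eigenvalues of the Laplace operator on certain manifolds. *PNAS*, 51:542, 1964.

[14] S. Oudot and E. Solomon. Barcode embeddings for metric graphs. arXiv:1712.03630, 2017.

[15] S. Pineda Montoya, E. Gallego González, J. Porras Barrera, and J.H. Rúa Muñoz. When does persistence determine a diffusing signal? A Morse criterion, twin images, and finite sampling. arXiv:2612.02075, 2026.

[16] Y. Privat and M. Sigalotti. The squares of the Laplacian-Dirichlet eigenfunctions are generically linearly independent. arXiv:0809.2889, 2008.

[17] J. Reininghaus, S. Huber, U. Bauer, and R. Kwitt. A stable multi-scale kernel for topological machine learning. In *CVPR*, 2015.

[18] J. Sun, M. Ovsjanikov, and L. Guibas. A concise and provably informative multi-scale signature based on heat diffusion. In *SGP*, 2009.

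[19] D. Tataru. Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem. *Comm. PDE*, 20:855–884, 1995.

[20] K. Turner, S. Mukherjee, and D.M. Boyer. Persistent homology transform for modeling shapes and surfaces. *Inf. Inference*, 3:310–344, 2014.

[21] K. Uhlenbeck. Generic properties of eigenfunctions. *Amer. J. Math.*, 98:1059–1078, 1976.

[22] S. Vessella. Strong unique continuation for second order hyperbolic equations with time independent coefficients. arXiv:1901.02864, 2019.

[23] J. Ziegel, D. Ginsbourger, and L. Dümbgen. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. *Bernoulli*, 30, 2024.
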